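# Learning Sparsest Linear Causal DAGs from Low-Order Cumulants When Noise Terms Share Their Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Cumulant methods for linear non-Gaussian acyclic models with latent confounders (LvLiNGAM) use orders that grow linearly in the number $\ell$ of confounders of a pair. We show that this growth is caused by the number of different noise distributions, counted up to scale. Suppose that any two observed variables have at most $\ell$ common latent parents, with at most $s$ shapes among them. Then cumulants up to order $s+\lceil 2\sqrt\ell\rceil+8$ generically identify the whole directed acyclic graph (DAG) as the sparsest one that fits them. The total number of shapes is given, but the shapes, their assignment, and the number of latent variables are unknown.

The bound is asymptotically optimal, uniformly in $s$. For a confounded cause–effect pair we find the exact order for every pattern of shapes. With a single shape, it is the least $K$ with $K(K+1)\ge 4\ell+8$. For a bounded number of shapes, a matching problem determines the order of every DAG within a factor of two and an additive constant.

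## 1. Introduction

Non-Gaussian noise makes a linear causal DAG identifiable (Shimizu et al., 2006). Hoyer et al. (2008) added latent confounders and reduced the model to a canonical form. Its distribution determines the mixing matrix up to the order and scale of the columns, which leaves finitely many causal explanations (Salehkaleybar et al., 2020). For generic coefficients, the true DAG is the sparsest of them (Yang et al., 2022).

Several methods work with finitely many cumulants. Chen et al. (2024) treated a pair with one confounder, and Chen et al. (2025) handled $\ell$ confounders with order $2\ell+3$. ReLVLiNGAM (Schkoda et al., 2024) lowers the order to
$$k_2(\ell)=\ell+2+\left\lceil\frac{-3+\sqrt{8\ell+17}}{2}\right\rceil. \tag{1}$$
Cai and Hara (2026) use the same orders in a top-down method for the sparsest DAG that places no limit on the number of latent variables. Since high-order cumulants are hard to estimate, (1) is a serious obstacle when $\ell$ is large.

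Both Schkoda et al. and Cai and Hara treat every cumulant of every noise term as a free parameter. The simulations of Cai and Hara suggest a different model. All their noise terms come from one lognormal distribution and are rescaled at random, with the aim of meeting the genericity assumption. Rescaling supplies only one free number per term, so this design lies in a null set of the full parameter space. We ask what happens on that set. Does a shared distribution make the DAG harder or easier to identify?

It makes it much easier. Each further shape costs about one cumulant order, whereas the $\ell$ confounders together cost only $2\sqrt\ell$. To our knowledge, this dependence on the number of shapes has not been studied.

Our proofs borrow from the study of tensor decompositions. We pass from tangent spaces to global uniqueness in the manner of Chiantini and Ottaviani (2012), and we bound ranks by leading terms, as Draisma (2008) does. Unrelated shapes correspond to simultaneous Waring decompositions (Angelini et al., 2018). Shared shapes tie the weights of different degrees together, so results on those decompositions do not apply directly. Our matching of latent variables to monomials resembles the $n$-gram matching of Anandkumar et al. (2015).

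We make four contributions: (1) a bound of order $s+2\sqrt\ell$ for all canonical DAGs; (2) the exact order for a confounded pair, which interpolates between $2\sqrt\ell$ and (1); (3) upper and lower bounds for each individual DAG; (4) a consistent estimator of the sparsest DAG at these orders.

## 2. Preliminaries

### 2.1 Canonical LvLiNGAM with Shared Shapes

A canonical DAG $\mathcal G$ has $p\ge2$ observed variables, $q$ latent variables, and edge set $E$. Every latent variable has no parent and at least two children. We identify DAGs that differ only in the labels of latent variables. The model is
$$X=\Lambda L+BX+e,\qquad M=(I-B)^{-1}A,\qquad A=[\Lambda,\ I].$$
In each column of $\Lambda$, the entry of the first child in a fixed causal order equals one. We call the $p+q$ independent entries of $(L,e)$ *components* and denote their set by $U$. The columns of $M$ and $A$ are $m_u$ and $a_u$. The only child of $e_i$ is $X_i$.

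A *shape pattern* $\pi$ is a partition of $U$ into $t$ nonempty classes, and $g(u)$ is the class of $u$. We assume $u=\rho_u\xi_u$, where $\rho_u$ is a real scale and the centered variables $\xi_u$ have the same law within each class. The $d$-th cumulant of the law of class $g$ is $\kappa_{g,d}$. The usual model has $t=p+q$, and the simulation design described above has $t=1$.

Let $\ell$ be the largest number of common latent parents of two observed variables. It is at most the pairwise confounder count used in (1). Let $s$ be the largest number of classes represented among the common latent parents of a pair, and put
$$\nu=\min(t,\ s+2).$$
For example, $\nu\le3$ when the latent variables share one shape, whatever the shapes of the disturbances.

### 2.2 Cumulants

We regard the $d$-th cumulant tensor of $X$ as a linear functional on forms (homogeneous polynomials) of degree $d$. It sends $x_{i_1}\cdots x_{i_d}$ to the joint cumulant of $X_{i_1},\dots,X_{i_d}$. Independence gives
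$$C^{(d)}(f)=\sum_{u\in U}\kappa_{g(u),d}\,f(z_u),\qquad z_u=\rho_um_u. \tag{2}$$
The vectors $(\kappa_2,\dots,\kappa_K)$ attained by continuous non-Gaussian laws form a set with nonempty interior. "Almost every" refers to Lebesgue measure on the parameters $(B,\Lambda,\rho,\kappa)$.

**Definition 1.** A *competitor* of $(\mathcal G,\pi)$ is a canonical DAG $\mathcal G'\ne\mathcal G$ on the same observed variables, with at most $|E|$ edges and a shape pattern of at most $t$ classes. The *order* $\operatorname{ord}(\mathcal G,\pi)$ is the least $K\ge2$ such that, for almost every parameter value, no competitor reproduces $C^{(2)},\dots,C^{(K)}$.

A competitor may use any coefficients, scales and shapes, and it may have more latent variables than $\mathcal G$.

**Definition 2.** A set $Y\subseteq U$ is *$k$-free* if, for generic coefficients, the map $f\mapsto(\nabla f(m_u))_{u\in Y}$ from forms of degree $k$ to $(\mathbb C^p)^Y$ is onto.

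This property is invariant under linear changes of coordinates, so it may be checked with $a_u$ in place of $m_u$. The next result is needed only for Theorem 8(b).

**Proposition 3 (Alexander and Hirschowitz, 1995).** For $k\ge5$ and general points $m_1,\dots,m_n\in\mathbb C^p$, the map $f\mapsto(\nabla f(m_i))_i$ on forms of degree $k$ has rank $\min\{np,\binom{p+k-1}{k}\}$.

## 3. Proposed Method

The method fits the cumulants up to order $K$ and returns the sparsest DAG that fits. We first determine how large $K$ must be. All proofs are deferred to Appendix B.

The idea is to let different orders account for different components. No single cumulant tensor then has to distinguish all of them.

**Theorem 4.** Suppose that $U$ is a disjoint union of possibly empty sets $Y_1,\dots,Y_n$, where $Y_k$ is $k$-free. Then $\operatorname{ord}(\mathcal G,\pi)\le n+\nu+3$.

Forms of degree $k$ can account for about $k/2$ confounders of each pair. Summing over $k$ gives the square root.

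**Theorem 5.** For every canonical DAG and every shape pattern,
$$\operatorname{ord}(\mathcal G,\pi)\le\lceil2\sqrt\ell\rceil+\nu+6\le s+\lceil2\sqrt\ell\rceil+8 .$$
With a single shape, order $\lceil2\sqrt\ell\rceil+7$ suffices.

Let $\mathcal G_\ell$ consist of the edge $X_1\to X_2$ and $\ell$ latent parents of both variables. For this DAG the order can be found exactly.

**Theorem 6.** For every $\ell\ge0$ and every pattern $\pi$ with $t$ classes, $\operatorname{ord}(\mathcal G_\ell,\pi)$ is the least $K$ such that
$$\sum_{d=2}^{K}\max(d+1-t,\,0)\ \ge\ 2\ell+4-t. \tag{3}$$
For each smaller $K$, the DAG with the reversed edge reproduces the cumulants on a nonempty open set of parameters.

For $t=\ell+2$, condition (3) gives exactly (1). For $t=1$, it reads $K(K+1)\ge4\ell+8$. Theorems 5 and 6 together determine the worst case.

**Corollary 7.** Let $1\le s\le\ell$. Among models with at most $\ell$ common latent parents per pair and at most $s$ shapes among them, the largest order is
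$$s+2\sqrt\ell+O\!\left(1+s/\sqrt\ell\right),$$
with an absolute implied constant.

Many DAGs need much less. Let $h(\mathcal G)$ be the least $h\ge2$ for which each latent variable can be assigned a monomial in its children, of degree between $2$ and $h$, with no monomial used more than twice.

**Theorem 8.**

(a) Every model satisfies $h(\mathcal G)\le\operatorname{ord}(\mathcal G,\pi)\le2h(\mathcal G)+\nu+5$.

(b) Fix $p$ and $t$. If every latent variable is a parent of all observed variables, then $\operatorname{ord}(\mathcal G,\pi)=(p\cdot p!\cdot q)^{1/p}+O(1)$ as $q\to\infty$.

In (b), the ratio of the order to $h(\mathcal G)$ tends to $(2p)^{1/p}$. This equals $2$ for $p=2$ and approaches $1$ as $p$ grows, so neither factor in (a) can be improved. If every latent variable has at least $c\ge2$ children, then $h(\mathcal G)\le h$ whenever $h\ge2$ and $2\binom hc\ge\ell$, because $\binom hc$ monomials of degree at most $h$ involve exactly $c$ given variables. For fixed $c$ and $s$, the order is then $O(\ell^{1/c})$.

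**Algorithm 1.**

*Input:* $N$ independent observations, the number of shapes $t$, an order $K$, and a tolerance $\varepsilon_N$.

1. Compute the sample cumulants $\widehat C$ of orders $2,\dots,K$.
2. Run through the canonical DAGs by increasing number of edges, and through their shape patterns with at most $t$ classes.
3. Return the first DAG for which some real parameters put (2) within distance $\varepsilon_N$ of $\widehat C$.

**Theorem 9.** Let $K$ be at least one of the upper bounds in Theorems 4, 5, 6 and 8(a). Assume finite moments of order $2K$, and let $\varepsilon_N\to0$ with $\sqrt N\varepsilon_N\to\infty$. For almost every parameter value, Algorithm 1 returns $\mathcal G$ with probability tending to one. If $t=1$, this holds for *every* shape with $\kappa_2,\dots,\kappa_K\ne0$ and almost every $(B,\Lambda,\rho)$.

The last statement covers the lognormal design of Cai and Hara (2026).

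## 4. Comparison of Orders

The table evaluates (3); no simulation is involved. The row $t=3$ includes the case of one latent shape and two unrelated disturbances.

| Confounders $\ell$ | 1 | 2 | 4 | 8 | 20 | 100 |
|---|---|---|---|---|---|---|
| Order (1), $t=\ell+2$ | 4 | 6 | 8 | 13 | 28 | 115 |
| Three shapes | 4 | 5 | 6 | 8 | 11 | 22 |
| One shape | 3 | 4 | 5 | 6 | 9 | 20 |

With one shape and one confounder, covariances and third cumulants already determine the causal direction. For general DAGs with one shape, Theorem 5 is below (1) for all $\ell\ge9$.

## 5. Conclusion

In the worst case, identifying the sparsest DAG takes about one cumulant order per shape, plus twice the square root of the number of confounders of a pair. Noise terms that share a distribution therefore reduce the order from linear to square-root growth.

Algorithm 1 is an exhaustive search with nonconvex subproblems. It requires the number of shapes, and its guarantee is pointwise. An efficient method at these orders, together with sample-size bounds, remains to be found.

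## Appendix A. Auxiliary Lemmas

We allow complex parameters and call them *generic* if they are algebraically independent over $\mathbb Q$. Generic columns $m_u$ are pairwise non-parallel.

For a nonempty set $J$ of orders, let $V_J(\mathcal G,\pi)$ be the Zariski closure of the tuples $(C^{(d)})_{d\in J}$ in (2). It is irreducible and defined over $\mathbb Q$. There are $|E|-q$ coefficients, $p+q$ scales, and $t|J|$ shape cumulants. Multiplying the scales of class $g$ by $\gamma$ and each $\kappa_{g,d}$ by $\gamma^{-d}$ leaves (2) unchanged. Hence
$$\dim V_J(\mathcal G,\pi)\le|E|+p+t(|J|-1). \tag{4}$$

We say that $J$ *separates* if $V_J(\mathcal G,\pi)$ lies in the variety of no competitor. There are finitely many competitors. So if $J$ separates, the real parameters mapped into their varieties form a null set, and $\operatorname{ord}\le\max J$.

A variation $\dot z_u=\rho_uv_u$, $\dot\kappa_{g,d}=c_{g,d}\kappa_{g,d}$ changes $C^{(d)}$ at the rate $\sum_uD_{u,d}$, where
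$$D_{u,d}(f)=\kappa_{g(u),d}\,\rho_u^d\left[\nabla f(m_u)\cdot v_u+c_{g(u),d}\,f(m_u)\right]. \tag{5}$$

The first lemma extracts a leading term from such systems. Order the components, and call the first member of each class its *leader*. Consider a square matrix over a polynomial ring $\mathbb F[\rho]$ with row blocks indexed by degrees $d$, and with two kinds of columns.

- A *component column* belongs to some $u$. In block $d$ it is $\rho_u^d$ times a vector over $\mathbb F$.
- A *shape column* $(g,d)$ vanishes outside block $d$. There it equals $\sum_{u\in g}\rho_u^dy_{u,d}$, with vectors $y_{u,d}$ over $\mathbb F$.

A *placement* distributes the component columns among the blocks so that each block, with its shape columns, becomes square. It is *sorted* if no column of an earlier component receives a lower degree than a column of a later component.

**Lemma 10.** All sorted placements determine the same monomial in $\rho$. Its coefficient in the determinant is the signed sum, over sorted placements, of the products of block minors. In these minors, each shape column is replaced by its leader's summand and all $\rho_u$ are set to one.

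*Proof.* Apply the Laplace expansion along the row blocks, and expand the shape columns by linearity. Give the $\rho_u$ weights that decrease strictly along the order. The weight of a term increases strictly if a non-leader's summand is replaced by the leader's, or if two wrongly ordered columns exchange degrees. Thus the terms of largest weight are exactly those described. In all of them each component receives the same multiset of degrees. ∎

**Lemma 11.** Let the coefficients be generic.

(a) If $Y$ is $k$-free and a form $\psi$ is nonzero at $m_u$ for all $u\in Y$, then the forms $\psi f$ with $\deg f=k$ attain arbitrary gradients on $Y$.

(b) If the members of $Y$ can be assigned distinct monomials of degree $j$ in their children, then $Y$ is $k$-free for all $k\ge2j+1$.

(c) Let $R\subseteq U$ contain at most one member of each class. For every $u\in U$ there is a form $\psi_u$ of degree $\nu$ over $\mathbb Q(B,\Lambda)$ that is nonzero at $m_u$ and vanishes at $m_b$ for all $b\in R\setminus\{u\}$.

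*Proof.* (a) By Euler's identity, at $m=m_u$ we have $\nabla(\psi f)=\psi\nabla f+k^{-1}(m\cdot\nabla f)\nabla\psi$. As a linear map of $\nabla f$, this has the nonzero eigenvalues $\psi(m)$ and $\psi(m)(1+\deg\psi/k)$.

(b) Take $B=0$, and let $\mu_u$ be the monomial of $u$. The nonzero entries of the $z_u$ are independent indeterminates. In $\det(\mu_w(z_u))_{u,w\in Y}$ the diagonal term is nonzero, and distinct permutations give distinct monomials or zero. Hence there are forms $f_u$ of degree $j$ that are nonzero at $m_u$ and vanish on the rest of $Y$. The degree-$k$ multiples of $f_u^2$ have zero gradient on $Y\setminus\{u\}$. By (a), they have arbitrary gradient at $m_u$.

(c) A product of $t$ linear forms suffices, with one factor for each $b\in R\setminus\{u\}$ and any remaining factors nonzero at $m_u$. For degree $s+2$, take $B=0$. If $u$ is latent, choose two of its children $X_i,X_j$. Multiply $x_ix_j$ by $s$ linear forms that are nonzero at $a_u$ and together vanish at the other members of $R$ that are parents of both. This form also vanishes at every disturbance column. If $u=e_i$, subtract from $x_i^{s+2}$ suitable multiples of the forms just built for the latent members of $R$. ∎

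**Lemma 12.** Assume the partition of Theorem 4, and let $J=\{k+\nu+3:1\le k\le n\}$. Let $U'\subseteq U$, and let $\mathbb F\subseteq\mathbb C$ be a field that contains generic values of $B,\Lambda,\kappa$ and over which $(\rho_u)_{u\in U'}$ is algebraically independent. Let $\phi$ be a cubic form over $\mathbb F$ with $\phi(m_u)\ne0$ on $U'$. Suppose that
$$\sum_{u\in U'}D_{u,d}(f)=0\quad\text{for all }d\in J\text{ and all multiples }f\text{ of }\phi\text{ of degree }d .$$
Then each class $g$ meeting $U'$ has a number $\gamma_g$ such that $v_u=\gamma_gm_u$ on $g\cap U'$ and $c_{g,d}=-d\gamma_g$. In particular, $D_{u,d}$ vanishes identically for $u\in U'$ and $d\in J$.

*Proof.* Restrict all sets to $U'$. Order the components with $Y_n$ first and $Y_1$ last, and let $R$ be the set of leaders. For $b\in R$, fix a hyperplane $H_b$ over $\mathbb F$ that does not contain $m_b$. By Euler's identity, variations of the stated form make (5) vanish. Subtracting one of them, we may assume $v_b\in H_b$ for all $b\in R$. We must show that all unknowns are now zero.

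Fix $d=k+\nu+3$. We claim that multiples of $\phi$ of degree $d$ attain arbitrary gradients on $Y_k$ together with arbitrary values on $R\setminus Y_k$. Multiples of the forms $\phi\psi_b$ from Lemma 11(c) give the values. A general rational combination $\psi$ of the $\psi_u$, $u\in Y_k$, is nonzero on $Y_k$ and vanishes on $R\setminus Y_k$. By Lemma 11(a), multiples of $\phi\psi$ then correct the gradients without changing these values.

At a leader $b\in Y_k$, prescribing the gradient is the same as prescribing the value and the derivatives along $H_b$. Hence the following functionals are independent on the multiples of $\phi$ of degree $d$: the values at all leaders, and the derivatives that multiply the unknown coordinates of $v_u$ for $u\in Y_k$. Choose test forms over $\mathbb F$ dual to them.

Doing this for every $d\in J$ gives a square linear system of the kind in Lemma 10. Its only sorted placement puts the columns of $Y_k$ in block $k+\nu+3$. The corresponding block minors are diagonal, with nonzero entries $\kappa_{g,d}$. So the determinant is a nonzero polynomial over $\mathbb F$, and it does not vanish at $\rho$. ∎

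The last lemma is a form of the known uniqueness of the sparsest DAG (Yang et al., 2022; Schkoda et al., 2024). We include a proof.

**Lemma 13.** If generic mixing matrices of $\mathcal G$ and $\mathcal G'$ have the same columns up to scale and order, then $\mathcal G=\mathcal G'$.

*Proof.* Let $\sigma(i)$ be the component of $\mathcal G$ whose column is the $i$-th disturbance column of $\mathcal G'$. The support of this column consists of $X_i$ and its descendants in $\mathcal G'$. It is also closed under taking descendants in $\mathcal G$. By symmetry, the two DAGs have the same ancestral relations among observed variables. Thus $X_i$ is a child of $\sigma(i)$, and all other children of $\sigma(i)$ are descendants of $X_i$.

The matrix $T=(a_{\sigma(i)})_i$ is therefore unitriangular in the causal order, and $I-B'=T^{-1}(I-B)$. The columns of $A'$ are, up to scale, the vectors $T^{-1}a_u$. We check that every edge of $\mathcal G$ survives.

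- If $X_i\to X_j$, then $b'_{ji}$ is $b_{ji}$ plus terms free of $b_{ji}$.
- Suppose that a latent variable $L$ is not among the $\sigma(i)$. Then $T^{-1}a_L$ has entry $1$ at its first child. At any other child $X_j$, the entry is $\lambda_{jL}$ plus terms free of $\lambda_{jL}$.
- If $L=\sigma(i)$, then $e_i$ is latent in $\mathcal G'$, and we match $L$ with it. Its column has entry $1$ at $X_i$. At any other child $X_j$ of $L$, the entry is $-\lambda_{jL}$ plus terms free of $\lambda_{jL}$.

Thus $\mathcal G$ is a subgraph of $\mathcal G'$, and symmetry gives equality. ∎

## Appendix B. Proofs of Theorems in Section 3

### Proof of Theorem 4

We show that the set $J$ of Lemma 12 separates. Write $V=V_J(\mathcal G,\pi)$.

*Dimension.* At generic parameters, apply Lemma 12 with $U'=U$ and a general rational cubic $\phi$. The vectors $z_u$ determine $(B,\Lambda,\rho)$ rationally. So the kernel of the differential of (2) consists of the $t$ class rescalings, and equality holds in (4).

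Suppose that $V$ lies in the variety $V'$ of a competitor $(\mathcal G',\pi')$. By (4) and irreducibility, $V=V'$ and $|E'|=|E|$. Choose a point $C$ of $V$ that is generic over $\mathbb Q$. Both parametrizations are dominant, so $C$ has a generic preimage under each. By generic smoothness, both differentials at these preimages have image $T_CV$.

*Every column of the competitor is parallel to a column of $M$.* Let $z'$ be a scaled column of the competitor, with shape cumulants $\kappa'_d\ne0$. Varying its scale gives a vector of $T_CV$. Hence there are $v_u$ and $c_{g,d}$ with
$$\sum_{u\in U}D_{u,d}(f)=d\,\kappa'_d\,f(z')\qquad(d\in J,\ \deg f=d). \tag{6}$$

Suppose that $z'$ is parallel to no $m_u$. Choose rational linear forms $l_1,l_2$ with $l_1(z')\ne0$ and $l_1(z')l_2(m_u)\ne l_2(z')l_1(m_u)$ for all $u$. Put $\tau=l_2(z')/l_1(z')$ and $l=l_2-\tau l_1$. Then $l$ vanishes at $z'$ and at no $m_u$.

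The scales are algebraically independent over $\mathbb Q(B,\Lambda,\kappa)$. Adjoining the single number $\tau$ lowers their transcendence degree by at most one. So there is a component $a$ such that $(\rho_u)_{u\ne a}$ is algebraically independent over $\mathbb F=\mathbb Q(B,\Lambda,\kappa,\tau)$. Choose a linear form $l_a$ over $\mathbb F$ that vanishes at $m_a$, but not at $z'$ or at any other $m_u$.

For multiples of $\phi=l\,l_a^2$, both $D_{a,d}$ and the right side of (6) vanish. Lemma 12 with $U'=U\setminus\{a\}$ shows that $D_{u,d}$ vanishes identically for $u\ne a$. Now take $f=l_a^d$ in (6). The left side is zero and the right side is not, a contradiction.

*The DAGs agree.* The directions of the columns of $M'$ are distinct and lie among those of $M$, so $q'\le q$. Their projective coordinates generate $\mathbb Q(B',\Lambda')$, which is therefore contained in $\mathbb Q(B,\Lambda)$. Comparing transcendence degrees gives $|E'|-q'\le|E|-q$, so $q'\ge q$. Thus the two sets of directions coincide. Lemma 13 gives $\mathcal G'=\mathcal G$, contrary to the definition of a competitor. ∎

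### Proof of Theorem 5

Put the disturbances in $Y_3$, which is $3$-free by Lemma 11(b) with $j=1$. For each latent variable, select two of its children. Each pair is selected at most $\ell$ times.

For $k\ge5$, let $j=\lfloor(k-1)/2\rfloor$. Exactly $j-1$ monomials of degree $j$ involve precisely a given pair of variables. By Lemma 11(b), $Y_k$ may contain $j-1$ latent variables for every pair. With $n=\lceil2\sqrt\ell\rceil+3$, the total capacity of a pair is
$$\sum_{k=5}^n\left\lfloor\frac{k-3}2\right\rfloor=\left\lfloor\frac{(n-3)^2}4\right\rfloor\ge\ell .$$
Theorem 4 applies. ∎

### Proof of Theorem 6

Put $r=\ell+2$, $J=\{\max(2,t),\dots,K\}$, and $n=\sum_{d\in J}(d+1-t)$. Condition (3) reads $n\ge2r-t$.

Let the *unconstrained model* be (2) with arbitrary $z_1,\dots,z_r\in\mathbb C^2$. Up to closure, $\mathcal G_\ell$ is obtained by keeping $z_{e_2}$ on the second axis. The reversed DAG keeps $z_{e_1}$ on the first axis.

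**Claim.** On the orders $J$, the generic Jacobian rank of the unconstrained model is $t|J|+\min(2r-t,n)$. If the direction of any one component is held fixed, it is $t|J|+\min(2r-t-1,n)$.

*Proof of the claim.* We may assume that $J$ is nonempty. Order the components with the distinguished one last. Write $z_u=\rho_u(1,w_u)$, and identify a form of degree $d$ with a polynomial $F(w)$ of degree at most $d$. In block $d$, and up to the factor $\kappa_{g(u),d}\rho_u^d$, component $u$ has a radial column $d\,F(w_u)$ and an angular column $F'(w_u)$.

By the class rescalings, the radial columns of the leaders are redundant, and we drop them. List the remaining $2r-t$ component columns in order, radial before angular. Fixing the last direction removes the last column. It suffices to show that the shape columns and the first $\min(2r-t,n)$ listed columns are independent. If the list is longer than $n$, truncate it. If it is shorter, extend it with columns of auxiliary components that do not enter the shape columns. The resulting matrix is square, and we apply Lemma 10.

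A sorted placement fills the blocks from degree $K$ downward. Call a non-leader *split* if its two columns fall in adjacent blocks $d+1$ and $d$. Sorted placements differ only in which column of each split component goes to the upper block. A block contains at most two split components.

If all split components in block $d$ contribute their values, its minor is a nonzero constant times the confluent Vandermonde determinant
$$W_d=\prod_{x<y}(w_x-w_y)^{\epsilon_x\epsilon_y}.$$
Here $\epsilon_x\in\{0,1,2\}$ counts the columns at node $w_x$, including the shape column of a leader. Using the angular column of a split component $u$ instead differentiates $W_d$ in $w_u$. Hence, up to a nonzero factor, the coefficient in Lemma 10 is obtained from $\prod_dW_d$ by applying, for each split $u$, the operator
$$(d+1)\,w_u\partial_u^{(d)}-d\,w_u\partial_u^{(d+1)}, \tag{7}$$
where $\partial_u^{(d)}$ differentiates only the factor $W_d$.

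Translate so that $w_1=0$, and view the $W_d$ as polynomials in the split variables. Give these variables positive weights that increase along the order. Each $W_d$ then has a unique monomial of least weight. The operators (7) act diagonally on products of monomials. It is therefore enough to check that their eigenvalues on the product of these least monomials are nonzero.

Let $u$ be split between $d+1$ and $d$, and let $\alpha,\beta$ be the exponents of $w_u$ in the least monomials of $W_{d+1},W_d$. Node $w_1$ is double in block $K$ and simple in the others, so $\alpha\in\{1,2\}$. Also, $\beta=2$ if block $d$ contains a later split component, and $\beta=1$ otherwise. The eigenvalue $(d+1)\beta-d\alpha$ is one of $1$, $2$, $d+2$ and $1-d$. None of these is zero, since $d\ge2$. This proves the claim.

The ranks in the claim are invariant under $GL_2$, so they remain valid when one or two of the directions are placed on the axes.

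*Sufficiency.* Let $n\ge2r-t$. By the claim, $V=V_J(\mathcal G_\ell,\pi)$ attains (4), and the unconstrained model has dimension $\dim V+1$. A competitor whose variety contains $V$ must have variety $V$ and exactly $2\ell+1$ edges. It is therefore the reversed DAG, with some shape pattern.

The variety of $\mathcal G_\ell$ is invariant under invertible lower triangular matrices, and that of the reversed DAG under upper triangular ones. So $V$ would be invariant under $GL_2$ and would contain the unconstrained model. This contradicts the dimension count. Hence $J$ separates.

*Necessity.* Let $n\le2r-t-1$. With the direction of $z_{e_1}$ fixed, the Jacobian is onto on the orders $J$. For $2\le d<t$, the shape columns of block $d$ generically span that block, as one sees by setting the scales of non-leaders to zero. Thus the Jacobian is onto on all orders $2,\dots,K$.

Choose a real point where this holds, with shapes in the interior of the attainable set and with $z_{e_1},z_{e_2}$ on their axes. It is a parameter point of both DAGs, with observed coefficient zero. The reversed DAG attains a whole neighborhood of its cumulants. By continuity, it reproduces the cumulants of $\mathcal G_\ell$ at all nearby parameters. ∎

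### Proof of Corollary 7

Theorem 5 gives the upper bound. For the lower bound, take $\mathcal G_\ell$ with $t=s$. The left side of (3) is at most $(K-s+\tfrac32)^2/2$ and vanishes for $K<s$. Hence
$$\operatorname{ord}\ \ge\ s+\sqrt{4\ell-2s}-\tfrac32\ \ge\ s+2\sqrt\ell-s/\sqrt\ell-\tfrac32 .\qquad ∎$$

### Proof of Theorem 8

(a) Put the disturbances in $Y_3$. Divide the latent variables with monomials of degree $j$ between $Y_{2j+1}$ and $Y_{2j+2}$, so that neither set repeats a monomial. Lemma 11(b) and Theorem 4 with $n=2h(\mathcal G)+2$ give the upper bound.

Now let $2\le K<h(\mathcal G)$. For a set $S$ of latent variables, let $\mathcal N(S)$ be the set of monomials of degree $2,\dots,K$ in the children of a single member of $S$. There is no injective assignment of monomials, so Hall's theorem gives a minimal $S$ with $|\mathcal N(S)|<|S|$. Fix $u_0\in S$. By minimality and Hall's theorem, $S\setminus\{u_0\}$ can be matched bijectively to $\mathcal N(S)$.

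In the coordinates $(I-B)X$, the members of $S$ contribute only to the cumulant entries indexed by $\mathcal N(S)$. The Jacobian of these entries in the scales of $S\setminus\{u_0\}$ has entries
$$\deg(\mu)\,\kappa_{g(u),\deg\mu}\;\mu(z_u)/\rho_u .$$
It is generically invertible, by the determinant argument in Lemma 11(b). Apply the implicit function theorem at such a real point, with $\rho_{u_0}=0$ and with shapes in the interior of the attainable set. At all nearby parameters, the contribution of $u_0$ can be absorbed by changing the other scales. Thus $\mathcal G$ with $u_0$ deleted is a competitor that fits on a nonempty open set.

(b) Put $N_k=\binom{p+k-1}{k}/p$, so that $\sum_{k\le n}N_k=n^p/(p\cdot p!)+O(n^{p-1})$. By Proposition 3, any $\lfloor N_k\rfloor$ latent variables are $k$-free for $k\ge5$. With the disturbances in $Y_3$, Theorem 4 gives the upper bound.

Conversely, the gradient functionals of $\lceil N_d\rceil$ latent variables span the dual of the forms of degree $d$ when $d\ge5$. A bounded number suffices for $d\le4$. Suppose that $q$ exceeds the sum of these numbers over $2\le d\le K$. Choose disjoint such sets of latent variables, ordered by decreasing $d$, and select a basis from the functionals of each set. There is a unique sorted placement, and Lemma 10 shows that the Jacobian in the vectors $z_u$ of these variables is onto on the orders $2,\dots,K$. A remaining latent variable with small scale can now be absorbed as in (a). This gives the lower bound. ∎

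### Proof of Theorem 9

Each of the upper bounds was proved by exhibiting a separating set $J\subseteq\{2,\dots,K\}$. For almost every parameter value, the true cumulants on $J$ therefore have a positive distance $\delta$ from the finitely many closed varieties of the competitors. If $\|\widehat C-C\|\le\varepsilon_N<\delta/2$, then $\mathcal G$ fits and no competitor does, so Algorithm 1 returns $\mathcal G$. The moment assumption gives $\|\widehat C-C\|=O_P(N^{-1/2})$, so this event has probability tending to one.

Finally, each variety is invariant under multiplying the tensors $C^{(d)}$ by separate nonzero numbers. When $t=1$ and all $\kappa_d\ne0$, membership of the true cumulants in a competitor's variety thus depends only on $(B,\Lambda,\rho)$. The exceptional null set is the same for all such shapes. ∎
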